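\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Stationarity Bounds for Muon with Spectral Residual Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AIMuon adds to a spectral momentum step a second spectral step, computed from the gradient--momentum residual and weighted by a coefficient $c$. The known guarantee for its exact iteration requires $0<c<4$, deteriorates like $1/c$, and has a noise floor that neither the stepsize nor the momentum coefficient $\beta$ can lower. We prove a stronger bound in the nuclear norm, together with a lower bound that matches it jointly in the stepsize, momentum, residual weight, batch size, rank, and horizon. The match is up to an absolute constant when $c$ is bounded away from $4$ and the horizon and initial gap are not too small. With tuned stepsize and batch size, the sample complexity is $\Theta(\min\{1+c^2/(1-\beta),\,c^{-2}\})$ times the standard Muon rate, where the earlier theorem gave the factor $c^{-2}$. Tuning $\beta$ and $c$ as well gives the Muon rate at batch size one. Finally, we extend convergence to every $c\ge0$, and show that a stepsize independent of $\beta$ exists exactly when $c<4$.
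\end{abstract}

\section{Introduction}

Spectral updates are now widely used to train matrix parameters. Muon \citep{jordan} moves along the matrix sign of an exponential moving average (EMA) of stochastic gradients. AIMuon \citep{ren} also takes the matrix sign of the difference between the current gradient and this average. It weights the two directions by their nuclear norms and by a residual coefficient $c$.

For the exact iteration on $m\times n$ matrices, \citet[Theorem~1]{ren} prove
\begin{equation}
\frac1T\sum_{k<T}\E\|\nabla F(\Theta_k)\|_F^2
\le \frac{4\Delta}{c\kappa_c\eta T}+\frac{4r\sigma^2}{c\kappa_c^2B},
\qquad \kappa_c=\frac{4-c}{4(1+2c)}.
\label{eq:old}
\end{equation}
Here $r=\min(m,n)$, $\Delta$ is the initial gap, and $\sigma^2/B$ is the gradient variance. The objective is $L_F$-smooth in the Frobenius norm, $0<c<4$, and $\eta\le\kappa_c/(rL_F)$. A notable feature is that this stepsize range does not depend on the momentum coefficient $\beta$.

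However, both terms of \eqref{eq:old} diverge as $c\to0$, while the reported experiments use $c\approx0.05$. The noise term does not depend on $\eta$ or $\beta$, so the bound gives no convergence at a fixed batch size. It also leaves open whether the restriction $c<4$ is real. We settle these points:
\begin{itemize}
\item We prove a nuclear-norm bound under weaker smoothness, on the whole parameter range of \citet{ren} and at $c=0$. Up to an absolute constant it is never worse than \eqref{eq:old}. For small stepsizes it removes $1/c$ from the first term and replaces $1/c$ by $1-\beta+c^2$ in the second.
\item We prove a matching lower bound at each choice of the hyperparameters. This determines the sample complexity of the iteration as a function of $\eta$, $\beta$ and $c$.
\item We prove convergence for $c\ge4$, and show that the admissible stepsize must then vanish as $\beta\to1$. For fixed $c>4$ its exact order is $1-\beta$.
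\end{itemize}

\section{Background and Related Work}

We first place the results among earlier analyses, and then fix the iteration and the problem class.

\subsection{Related Work}

\paragraph{Complexity of Muon.}
Under spectral $L$-smoothness and bounded Frobenius variance, tuned Muon reaches nuclear gradient norm $\epsilon$ with $O(L\Delta\epsilon^{-2}+rL\Delta\sigma^2\epsilon^{-4})$ samples \citep{shen}. Matching upper and lower bounds under other noise models are given by \citet{hubler}, \citet{zhanglin} and \citet{tao}. These results describe the best tuning of a method with one matrix-sign direction. They do not cover the residual direction, whose input carries unaveraged noise. For AIMuon we know of no guarantee other than that of \citet{ren}. At $c=0$ the iteration has the form of PolarGrad with momentum \citep{lau}.

\paragraph{Tracking and energy arguments.}
The usual analysis treats momentum as an estimate of the current gradient \citep{cutkosky}. When the update scales with the momentum, this leads to a stepsize of order $1-\beta$; see, for example, \citet[Theorem~4.2]{litan}. \citet{ren} avoid that restriction with a kinetic energy, a device also used for Lion \citep{chen}, but they pay for the full noise variance. Our proof interpolates between the two arguments through an auxiliary EMA. The positivity property behind it is a normed-space form of the multiplier inequality of \citet{zames}. We also use two quadratic inequalities of \citet{ren}.

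\paragraph{Hard instances.}
Skewed noise is known to bias sign updates \citep{karimireddy}, and \citet{do} prove stochastic nonconvergence results for Muon. Oscillating gradients that cancel in the momentum, and lifts from vectors to matrices, appear in \citet{tao}. \citet{drori} combine noise in fresh coordinates with smooth interpolation to bound SGD from below. We use these ideas and the extension formula of \citet{azagra}. What we add are the resonant and two-block constructions that give the joint dependence on $\eta$, $\beta$ and $c$.

\subsection{The Exact AIMuon Iteration}

We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The matrix $\operatorname{MSign}(A)$ is obtained by setting the nonzero singular values of $A$ to one. The map $\D(A)=\|A\|_*\operatorname{MSign}(A)$ satisfies
\begin{equation}
\ip{A}{\D(A)}=\|A\|_*^2,\qquad \|\D(A)\|_2=\|A\|_*.
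\label{eq:dual}
\end{equation}
From a deterministic $\Theta_0$ and $M_{-1}=0$, with $0\le\beta<1$, the iteration is
\begin{equation}
\begin{aligned}
M_k&=\beta M_{k-1}+(1-\beta)G_k, & E_k&=G_k-M_k,\\
U_k&=\D(M_k)+c\,\D(E_k), & \Theta_{k+1}&=\Theta_k-\eta_kU_k.
\end{aligned}
\label{eq:alg}
\end{equation}
Put $H_k=\nabla F(\Theta_k)$ and $\zeta_k=G_k-H_k$.

\begin{assumption}[Initial gap and smoothness]\label{ass:F}
$F(\Theta_0)-\inf F\le\Delta$, and $\|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|_2$ for all $X,Y$, where $L,\Delta>0$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
Given the history $\mathcal F_k$ before step $k$, $\E[\zeta_k\mid\mathcal F_k]=0$ and $\E[\|\zeta_k\|_F^2\mid\mathcal F_k]\le\sigma^2/B_k$, with deterministic batch sizes $B_k$.
\end{assumption}

Assumption~\ref{ass:noise} is that of \citet{ren}. Their Frobenius smoothness implies ours with $L=rL_F$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $C$ denotes a sufficiently large absolute constant.

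\section{Tight Convergence of the Exact Update}

In this section the stepsize $\eta$ and batch size $B$ are constant. Define
\begin{equation}
\alpha=1-\beta,\qquad h=L\eta,\qquad s^2=\frac{r\sigma^2}{B},\qquad
\Gamma=\min\Big\{1+\frac h\alpha,\ \frac1c\Big\},
\label{eq:par}
\end{equation}
with $1/0=\infty$. The worst-case error is
\[
W=\sup\ \frac1T\sum_{k<T}\E\|\nabla F(\Theta_k)\|_*^2,
\]
where the supremum runs over all shapes with $\min(m,n)=r$ and all instances satisfying Assumptions~\ref{ass:F} and~\ref{ass:noise}.

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Tight stationarity bound]\label{thm:main}
Let $0\le c<4$ and $0<h\le\kappa_c$, and put
\[
\mathcal E=\Gamma\,\frac{\Delta}{\eta T}+\big[(\alpha+h)\Gamma+c^2\Gamma^2\big]\frac{r\sigma^2}{B}.
\]
\begin{enumerate}
\item[(a)] For every $T\ge1$, $W\lesssim\kappa_c^{-2}\mathcal E$.
\item[(b)] Let $r\ge2$ and $T\ge C\Gamma(1/\alpha+1/h)$. Then $W\gtrsim(\alpha+c^2)s^2$. If also $L\Delta\ge h^2s^2/\alpha$, then $W\gtrsim\mathcal E$. The hard instances are $(L/r)$-smooth in the Frobenius norm.
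\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} proves part (a) for nonincreasing stepsizes and varying batch sizes, with the same powers of $\kappa_c$ as in \eqref{eq:old}. Since $\Gamma\le1/c$ and $(\alpha+h)\Gamma+c^2\Gamma^2\le6/c$, that result contains the earlier theorem up to an absolute constant. Appendix~\ref{app:lower} proves part (b). Table~\ref{tab} lists the three regimes.

\begin{table}[ht]
\centering
\caption{Orders of the two coefficients for $0<c\le1$ and $h\le\kappa_c$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Result & Stepsize & Coefficient of $\Delta/(\eta T)$ & Coefficient of $r\sigma^2/B$\\
\midrule
\citet{ren} & any & $1/c$ & $1/c$\\
Theorem~\ref{thm:main} & $h\le\alpha$ & $1$ & $\alpha+c^2$\\
 & $\alpha\le h\le\alpha/c$ & $h/\alpha$ & $(h/\alpha)^2(\alpha+c^2)$\\
 & $h\ge\alpha/c$ & $1/c$ & $1+h/c$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sample Complexity}

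\begin{corollary}[Convergence at any batch size]\label{cor:batch}
Take $\alpha=h=\min\{1/4,\sqrt{L\Delta/(s^2T)}\}$ and $0\le c\le\sqrt\alpha$. For every $B\ge1$,
\[
W\lesssim\frac{L\Delta}{T}+\sqrt{\frac{rL\Delta\sigma^2}{BT}}.
\]
\end{corollary}

This is Theorem~\ref{thm:main}(a) with $\Gamma\le2$ and $\kappa_c\ge1/4$, and it is the Muon rate quoted above. By part (b), both $\alpha$ and $c$ must tend to zero for the error to vanish at a fixed batch size. The next result gives the cost of holding them fixed and enlarging the batch instead.

\begin{corollary}[Sample complexity at fixed hyperparameters]\label{cor:samples}
Fix $r\ge2$, $\sigma>0$, $0\le c\le3$, $\beta$, and $0<h\le\kappa_c$. For all sufficiently small $\epsilon$, the least value of $TB$ for which $W\le\epsilon^2$ is
\[
\asymp\ \Phi\cdot\frac{rL\Delta\sigma^2}{\epsilon^4},
\qquad \Phi=\frac{\Gamma^2(\alpha+h+c^2\Gamma)}{h}.
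\]
Moreover, $\displaystyle\inf_{0<h\le\kappa_c}\Phi\asymp\min\Big\{1+\frac{c^2}{1-\beta},\ \frac1{c^2}\Big\}$.
\end{corollary}

The bound \eqref{eq:old} yields only the branch $c^{-2}$. At the GPT-2-small setting of \citet{ren}, $c=0.045$ and $\beta=0.9$, the two branches are about $1.02$ and $494$. In general, the Muon rate is kept exactly when $c\lesssim\sqrt{1-\beta}$ or $c\gtrsim1$. The largest loss has order $(1-\beta)^{-1/2}$ and occurs at $c\asymp(1-\beta)^{1/4}$.

\subsection{The Threshold at $c=4$}

\begin{theorem}[Large residual coefficients]\label{thm:four}
\leavevmode
\begin{enumerate}
\item[(a)] If $c\ge1$ and $0<h\le\alpha/(8c)$, then $W\lesssim c\Delta/(\eta T)+c^2s^2$.
\item[(b)] Let $r\ge2$, $c\ge3$ and $h>0$. Suppose that
\[
\varrho:=\min\Big\{1,\ 1-\frac4c+\frac hC\Big\}>0
\qquad\text{and}\qquad
\alpha\le\frac{\varrho^2\min\{1,ch\}}{C}.
\]
Then there is an objective on $\R^{r\times2r}$, with initial gap at most $\Delta$ and $(L/r)$-smooth in the Frobenius norm, on which \eqref{eq:alg} with exact gradients has $\inf_k\|\nabla F(\Theta_k)\|_F>0$.
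\end{enumerate}
\end{theorem}

Thus for $c\ge4$ every fixed stepsize fails once $\beta$ is close enough to one. For fixed $c>4$ and $\beta\to1$, the transition from convergence to failure occurs at $h$ of order $1-\beta$. For $c\ge5$ it occurs at $h\asymp(1-\beta)/c$. For $3\le c<4$, every $h\ge10C\kappa_c$ fails for some $\beta$, so the stepsize range of \citet{ren} has the right order as $c\uparrow4$.

\subsection{Conceptual Insights}

\paragraph{The residual damps oscillations and adds a bias.}
When $h\gg\alpha$, the gradient can oscillate while the momentum stays small. The factor $\Gamma$ measures this effect, and the residual caps it at $1/c$. The price is that $\E\D(\zeta_k)$ need not vanish. This bias has size $cs$, and resonance can amplify it to $c\Gamma s$.

\paragraph{The nuclear weight couples singular directions.}
All nonzero singular directions of $\D(M_k)$ have the same length. A small amount of noise in the momentum can therefore push one block uphill at the speed set by another block. The objective value gained can sustain a large gradient in that other block. This produces the term $h\Gamma s^2$, which at $c=0$ grows without bound as $\beta\to1$.

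\section{Conclusion}

We determined the worst-case stationarity error of exact AIMuon as a function of its hyperparameters. A residual weight of order at most $\sqrt{1-\beta}$ does not change the order of the sample complexity. The value $c=4$ is the exact boundary for stepsizes that do not depend on the momentum.

\paragraph{Limitations and outlook.}
Like \citet{ren}, we analyze the iteration without Newton--Schulz approximation, RMS matching or weight decay. Our absolute constants are large, and the bounds in Theorem~\ref{thm:main} differ by $\kappa_c^{-2}$ near $c=4$. Tightness is proved for constant hyperparameters and the averaged squared nuclear norm. Two constructions use noise whose law changes with time, as Assumption~\ref{ass:noise} permits. The one for the term $h\Gamma s^2$ also uses width $n$ of order $rT$. Whether that term persists for square matrices remains open.

\appendix

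\section{Stochastic Convergence Analysis}\label{app:upper}

\subsection{Setting and Main Result}

Let the stepsizes be deterministic, nonnegative and nonincreasing, with $\eta_0>0$. In this appendix,
\[
S_T=\sum_{k<T}\eta_k,\qquad h=L\eta_0,\qquad d^2=\frac{\Delta}{S_T},\qquad
s^2=\frac{r\sigma^2}{S_T}\sum_{k<T}\frac{\eta_k}{B_k}.
\]
Write $\lambda=\alpha+h$, $\Lambda=\lambda/\alpha$ and $\Gamma=\min\{\Lambda,1/c\}$. For constant parameters this agrees with \eqref{eq:par}.

\begin{theorem}[General nuclear-norm bound]\label{thm:general}
Under Assumptions~\ref{ass:F} and~\ref{ass:noise}, if $0\le c<4$ and $h\le\kappa_c$, then
\[
\frac1{S_T}\sum_{k<T}\eta_k\E\|\nabla F(\Theta_k)\|_*^2
\lesssim\frac{\Gamma}{\kappa_c}\,d^2+\frac{\lambda\Gamma+c^2\Gamma^2}{\kappa_c^2}\,s^2.
\]
\end{theorem}

Since $\kappa_c\le1$, this implies Theorem~\ref{thm:main}(a).

\subsection{Preliminary Inequalities}

The maps $\D$ and $\nabla F$ grow at most linearly, so by induction all variables in \eqref{eq:alg} have finite second moments. For random sequences indexed by $0\le k<T$, and extended by zero to $k<0$, define
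\[
[X]^2=\frac1{S_T}\sum_{k<T}\eta_k\E\|X_k\|_*^2,\qquad
(X,Y)=\frac1{S_T}\sum_{k<T}\eta_k\E\ip{X_k}{Y_k}.
\]
Define $[X]_2$ in the same way with the spectral norm. Duality and \eqref{eq:dual} give
\[
|(X,Y)|\le[X][Y]_2,\qquad (X,\D(X))=[X]^2,\qquad [\D(X)]_2=[X].
\]
Set $g=[H]$, $a=[M]$, $b=[E]$ and $v=a+cb$, so that $[U]_2\le v$. Summing the descent inequality for $F$ gives
\begin{equation}
(H,U)\le d^2+\tfrac h2v^2.
\label{eq:descent}
\end{equation}

Let $J$ be the delay, $(JX)_k=X_{k-1}$. For $0<\gamma\le1$, let $P_\gamma=\gamma\sum_{j\ge0}(1-\gamma)^jJ^j$ be the EMA with rate $\gamma$. Thus $M=P_\alpha G$. Because the stepsizes are nonincreasing, $[JX]\le[X]$, and hence $[P_\gamma X]\le[X]$.

\begin{lemma}[Faster averages align with the momentum direction]\label{lem:filter}
For every $\gamma\in[\alpha,1]$,
\[
(P_\gamma G,\D(M))\ge a^2,\qquad [P_\gamma G]\le\frac{2\gamma}{\alpha}\,a.
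\]
\end{lemma}

\begin{proof}
The momentum recursion reads $\alpha G=(I-(1-\gamma)J)M-(\gamma-\alpha)JM$. Since $P_\gamma(I-(1-\gamma)J)=\gamma I$,
\[
P_\gamma G=\frac\gamma\alpha M-\Big(\frac\gamma\alpha-1\Big)P_\gamma JM.
\]
Both claims follow from $[P_\gamma JM]\le a$.
\end{proof}

\begin{lemma}[Tracking error]\label{lem:track}
The error $e_\gamma=[H-P_\gamma G]$ satisfies $e_1\le s$ and
\[
e_\gamma\le\frac h\gamma\,v+\sqrt{\frac h\gamma}\,d+\sqrt\gamma\,s.
\]
\end{lemma}

\begin{proof}
Martingale differences are orthogonal in the Frobenius inner product, so
\[
\E\|(P_\gamma\zeta)_k\|_*^2\le r\gamma^2\sum_{j\le k}(1-\gamma)^{2(k-j)}\sigma^2/B_j.
\]
Multiply by $\eta_k$, use $\eta_k\le\eta_j$, and sum over $k$. This gives $[P_\gamma\zeta]\le\sqrt\gamma s$, and in particular $e_1\le s$. Next,
\begin{equation}
(H-P_\gamma H)_k=(1-\gamma)^{k+1}H_0+\sum_{j=1}^k(1-\gamma)^{k+1-j}(H_j-H_{j-1}).
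\label{eq:lag}
\end{equation}
Since $\|H_j-H_{j-1}\|_*\le h\|U_{j-1}\|_2$, the sum contributes at most $hv/\gamma$ to $[\,\cdot\,]$. The descent inequality at $\Theta_0-\D(H_0)/L$ gives $\|H_0\|_*^2\le2L\Delta$. Also $\sum_{k\ge0}(1-\gamma)^{2k+2}\le1/(2\gamma)$. The first term therefore contributes at most $\sqrt{h/\gamma}\,d$.
\end{proof}

\begin{lemma}[Quadratic bounds; Lemma~2 of Ren et al.]\label{lem:quad}
For $0\le c<4$, the quantity $Q=a^2-cab+cb^2$ satisfies $Q\ge c\kappa_c(a+b)^2$ and $Q\ge\kappa_cv^2$.
\end{lemma}

\begin{proof}
Multiplied by $4(1+2c)$, the two differences equal $((c+2)a-3cb)^2$ and $c(3a-(c+2)b)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Lemma~\ref{lem:filter} gives, for every $\gamma\in[\alpha,1]$,
\begin{equation}
(H,\D(M))\ge a^2-e_\gamma a.
\label{eq:align}
\end{equation}
From $H=M+E-\zeta$ we get $(H,\D(E))\ge b^2-ab-sb$. Combining these with \eqref{eq:descent} and $hv^2\le Q$ yields
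\begin{equation}
\tfrac12Q\le d^2+e_\gamma a+csb.
\label{eq:master}
\end{equation}
Conditional Jensen gives $g\le[G]\le a+b$, so $c\kappa_cg^2\le Q$.

\paragraph{Step 1: the case $c\ge1$.}
With $\gamma=1$, the right side of \eqref{eq:master} is at most $d^2+sv\le d^2+Q/4+s^2/\kappa_c$. Hence $g^2\le4d^2/(c\kappa_c)+4s^2/(c\kappa_c^2)$, which suffices because $\Gamma=1/c$. This step is the argument of \citet{ren}, carried out in the nuclear norm. From now on $c<1$, so $1/4\le\kappa_c\le1$.

\paragraph{Step 2: using the residual as damping.}
Put $R^2=d^2+\lambda s^2$ and take $\gamma=\min\{1,16\lambda\}$. Lemma~\ref{lem:track}, with $e_1\le s$ if $\gamma=1$, gives
\begin{equation}
e_\gamma\le v/16+5R.
\label{eq:e}
\end{equation}
Lemma~\ref{lem:quad} gives $v^2\le4Q$ and $cb^2\le4Q$. Thus \eqref{eq:master} implies $Q/4\le d^2+(10R+2\sqrt c\,s)\sqrt Q$, and so $Q\lesssim R^2+cs^2$. For $c>0$ it follows that
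\begin{equation}
g^2\lesssim R^2/c+s^2.
\label{eq:damped}
\end{equation}

\paragraph{Step 3: treating the residual as a perturbation.}
Keep the same $\gamma$, but now use $(H,\D(E))\ge-gb$ and $a^2\ge v^2-2cbv$. From \eqref{eq:descent}, \eqref{eq:align} and \eqref{eq:e},
\[
\tfrac7{16}v^2\le d^2+(5R+2cb)v+cgb.
\]
Since $b\le2[G]\le2(g+s)$ and $c<1$, this gives
\[
v^2\lesssim R^2+c^2s^2+cg^2+cgs.
\]
To bound $g$ by $v$, use a second rate $\gamma'=\min\{1,\sqrt{\alpha\lambda}\}$. It satisfies $\alpha\le\gamma'\le\lambda$, $\gamma'/\alpha\le\sqrt\Lambda$ and $h/\gamma'\le\sqrt\Lambda$. Lemmas~\ref{lem:filter} and~\ref{lem:track} give
\[
g\le[P_{\gamma'}G]+e_{\gamma'}\le\sqrt\Lambda\,(3v+2R).
\]
Hence, for an absolute constant $C_1\ge1$,
\[
g^2\le C_1\Lambda\,(R^2+c^2s^2+cg^2+cgs).
\]
If $c\Lambda\le1/(2C_1)$, then $\Gamma=\Lambda$. Absorbing the $g^2$ term and applying Young's inequality gives $g^2\lesssim\Gamma R^2+c^2\Gamma^2s^2$. Otherwise $c\Gamma\ge1/(2C_1)$, and \eqref{eq:damped} gives the same bound. \qed

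\subsection{Proof of Theorem~\ref{thm:four}(a)}

We have $e_\alpha=[H-M]$ and $b\le e_\alpha+s$. Put $R=\sqrt c\,d+2cs$. By Lemma~\ref{lem:track}, both $e_\alpha$ and $cb$ are at most $v/8+R$. Therefore
\[
(H,U)\ge a^2-cab-e_\alpha v\ge v^2-(3cb+e_\alpha)v\ge\tfrac12v^2-4Rv.
\]
Since $h\le1/8$, \eqref{eq:descent} gives $v\lesssim R$. Finally, $g\le a+e_\alpha\lesssim R$. \qed

\section{Lower Bounds}\label{app:lower}

Except in Section~\ref{sec:four}, we assume $0\le c<4$, $0<h\le1$ and $T\ge C\Gamma(1/\alpha+1/h)$. We often use
\[
\Gamma\ge1/4,\qquad c\Gamma\le1,\qquad \alpha\Gamma\le\alpha+h\le2.
\]

\subsection{Reduction to Two Blocks}\label{sec:lift}

Let $\theta=(x,y)\in\R^{n_x}\times\R^{n_y}$. Write $|\cdot|$ for the Euclidean norm and $\sgn x=x/|x|$, with $\sgn0=0$. Define
\[
\|\theta\|_1=|x|+|y|,\qquad D(\theta)=\|\theta\|_1(\sgn x,\sgn y).
\]
Let $N=\lfloor r/2\rfloor\ge r/3$. Let $\iota\theta$ be the block-diagonal matrix with $N$ copies of $\left(\begin{smallmatrix}x^\top&0\\0&y^\top\end{smallmatrix}\right)$, padded with zeros to $r$ rows and at least $r$ columns. Its rows have disjoint supports, so
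\[
\iota^*\iota=NI,\qquad \|\iota\theta/N\|_*=\|\theta\|_1,\qquad \D(\iota\theta/N)=\iota D(\theta).
\]
Put $\ell=L/3$. Given $f$ with $\ell$-Lipschitz Euclidean gradient, define $F(\Theta)=f(\iota^*\Theta/N)$. Then $\nabla F(\iota\theta)=\iota\nabla f(\theta)/N$, and $F$ is Frobenius smooth with constant $\ell/N\le L/r$. A noise vector with $\E|\zeta|^2\le s^2/3$ lifts to $\iota\zeta/N$, whose variance is at most $\sigma^2/B$.

It therefore suffices to run \eqref{eq:alg} from $\theta_0=0$ with $D$ in place of $\D$, on an $\ell$-smooth $f$ with noise variance at most $s^2/3$. We keep the symbols $H_k,M_k,E_k,U_k$, mark blocks by superscripts, and write
\[
a_k=\|M_k\|_1,\qquad b_k=\|E_k\|_1,\qquad g^2=\frac1T\sum_{k<T}\E\|H_k\|_1^2.
\]
Any such instance with initial gap at most $\Delta$ gives $W\ge g^2$.

\subsection{Noise Floors on a Quadratic}

Take $x\in\mathbb C\cong\R^2$, $y\in\R$ and $f=\ell|x|^2/2$. The initial gap is zero. The $x$-block of $D(\theta)$ is $x+\phi(\theta)$, where $\phi(x,y)=|y|\sgn x$. Put $\psi_k=\E[\phi(M_k)+c\phi(E_k)]$.

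\begin{lemma}[Response to a bias]\label{lem:response}
There are an integer $t\in[T/2,T)$ and a frequency $\omega_*$, the latter depending only on $(\alpha,h,c)$, such that
\[
\Big|\frac1t\sum_{k<t}\psi_k\Big|\lesssim g,\qquad
\Big|\frac1t\sum_{k<t}e^{-i\omega_*k}\psi_k\Big|\lesssim\frac g\Gamma.
\]
\end{lemma}

\begin{proof}
Let $z_k=\E H_k^x$, $m=P_\alpha z$ and $h'=h/3$. Taking expectations in \eqref{eq:alg} gives
\[
-\psi_k=(z_{k+1}-z_k)/h'+cz_k+(1-c)m_k,\qquad z_0=0.
\]
Multiply by $\xi^k$, where $\xi=e^{-i\omega}$, and sum. Using $m_k=\beta m_{k-1}+\alpha z_k$,
\[
-\sum_{k<t}\xi^k\psi_k=\mathcal K(\omega)\sum_{k<t}\xi^kz_k+\frac{\xi^{t-1}z_t}{h'}-\frac{(1-c)\beta\xi^tm_{t-1}}{1-\beta\xi},
\]
where
\[
\mathcal K(\omega)=\frac{\xi^{-1}-1}{h'}+c+\frac{(1-c)\alpha}{1-\beta\xi}.
\]
Both $\sum_{k<T}|z_k|$ and $\sum_{k<T}|m_k|$ are at most $Tg$. So some $t\in[T/2,T)$ has $|z_t|+|m_{t-1}|\lesssim g$. Since $|1-\beta\xi|\ge\alpha$, the boundary terms divided by $t$ are $\lesssim g(1/h+1/\alpha)/T\le g/\Gamma$. The first claim follows from $\mathcal K(0)=1$.

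It remains to find $\omega_*$ with $|\mathcal K(\omega_*)|\lesssim1/\Gamma$. If $\Gamma\le4$, take $\omega_*=0$. Otherwise $c<1/4$ and $\alpha<h'\le1/3$, and we can choose $\omega_*$ so that $\beta|1-\xi|^2=(1-c)\alpha h'$. The identities
\[
(\xi^{-1}-1)(1-\beta\xi)=\alpha(\xi^{-1}-1)-\beta|1-\xi|^2,\qquad
|1-\beta\xi|^2=\alpha^2+\beta|1-\xi|^2
\]
then give
\[
|\mathcal K(\omega_*)|=\Big|c+\frac{\alpha(\xi^{-1}-1)}{h'(1-\beta\xi)}\Big|\le c+\frac{\alpha}{h'\sqrt\beta}\lesssim\frac1\Gamma.\qedhere
\]
\end{proof}

\begin{proposition}[Bias and resonance]\label{prop:quad}
We have $W\gtrsim\alpha s^2$. If $c\ge108\sqrt\alpha$, then also $W\gtrsim c^2\Gamma^2s^2$.
\end{proposition}

\begin{proof}
Note that $\phi(uV)=u\phi(V)$ for real $u$. If $|V^y|\le|V^x|$, the inequality $|x|\,|\sgn(x+x')-\sgn x|\le2|x'|$ gives
\begin{equation}
|\phi(V+X)-\phi(V)|\le2\|X\|_1\qquad\text{for every }X.
\label{eq:cone}
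\end{equation}
Let $Z_k$ be independent, equal to $(1,1)$, $(1,-1)$, $(-1,0)$ with probabilities $\frac14,\frac14,\frac12$. Then $\E Z_k=0$, $\E\phi(Z_k)=\frac12$ and $|Z_k^y|\le|Z_k^x|$. Put $\varsigma=s/3$. For $t$ as in Lemma~\ref{lem:response}, the averages over $k<t$ of $\E\|H_k\|_1$ and $\E\|(P_\alpha H)_k\|_1$ are at most $2g$.

\emph{Resonant noise.} Take $\zeta_k=\varsigma(e^{i\omega_*k}Z_k^x,Z_k^y)$. Then $\E\phi(\zeta_k)=e^{i\omega_*k}s/6$ and $\E\|(P_\alpha\zeta)_k\|_1\le\sqrt\alpha s$. Since $H_k^y=0$, we have $\E|\phi(M_k)|\le\sqrt\alpha s$. Apply \eqref{eq:cone} to $E_k=\zeta_k+(H_k-M_k)$ to get
\[
\Big|\frac1t\sum_{k<t}e^{-i\omega_*k}\psi_k\Big|
\ge\frac{cs}6-\sqrt\alpha s-2c(4g+\sqrt\alpha s)
\ge\frac{cs}6-9\sqrt\alpha s-\frac{8g}\Gamma.
\]
If $c\ge108\sqrt\alpha$, Lemma~\ref{lem:response} yields $cs\lesssim g/\Gamma$.

\emph{Sparse noise.} Take $\zeta_k=\varsigma p^{-1/2}\chi_kZ_k$, with independent Bernoulli variables $\chi_k$ of mean $p$. Consider finitely many vectors $V_j$ with $|V_j^y|\le|V_j^x|$. Applying \eqref{eq:cone} at the one with largest $\|V_j\|_1$ gives the pathwise bound
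\begin{equation}
\Big|\phi\Big(X+\sum_jV_j\Big)-\sum_j\phi(V_j)\Big|
\le2\|X\|_1+3\sum_{i<j}\sqrt{\|V_i\|_1\|V_j\|_1}.
\label{eq:sparse}
\end{equation}
With $w_j=\alpha\beta^j$, $w_0'=\beta$, and $w_j'=-w_j$ for $j\ge1$,
\[
M_k=(P_\alpha H)_k+\sum_{j=0}^kw_j\zeta_{k-j},\qquad
E_k=(H-P_\alpha H)_k+\sum_{j=0}^kw_j'\zeta_{k-j}.
\]
Both $\sum_j\sqrt{w_j}$ and $\sum_j|w_j'|^{1/2}$ are at most $3/\sqrt\alpha$. For $i\ne j$, $\E\sqrt{\|\zeta_i\|_1\|\zeta_j\|_1}\le2\varsigma p^{3/2}$. Moreover, $\E\phi(\zeta_k)=\varsigma\sqrt p/2$, and $\sum_{j\le k}(w_j+cw_j')\ge1-\beta^{k+1}$ has average at least $1/2$ over $k<t$. Hence \eqref{eq:sparse} gives
\[
\Big|\frac1t\sum_{k<t}\psi_k\Big|\ge\varsigma\sqrt p\,\Big(\frac14-O(p/\alpha)\Big)-O(g).
\]
Let $p$ be a small absolute multiple of $\alpha$. Lemma~\ref{lem:response} then yields $g\gtrsim\sqrt\alpha s$.
\end{proof}

\subsection{Realizing Prescribed Gradients}

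In the remaining constructions we first choose deterministic sequences $H_k$ and $\zeta_k$. We compute $M_k,E_k,U_k,\theta_k$ from $G_k=H_k+\zeta_k$, and only then build the objective. One coordinate serves as a \emph{clock}, and $\tau_k$ denotes that coordinate of $U_k$. Let $\mathcal J$ be a set of other coordinates, possibly empty. Fix
\[
K=40,\qquad \ell_0=\ell/(36K^2),\qquad \epsilon_0=\ell_0/L.
\]
Thus $\epsilon_0$ is an absolute constant and $\ell_0\eta=\epsilon_0h$.

\begin{lemma}[Realization]\label{lem:real}
Suppose that a finite or infinite sequence satisfies
\[
\text{\rm(i) }|U_k|\le K\tau_k,\qquad
\text{\rm(ii) }|H_{k+1}-H_k|\le\epsilon_0h\tau_k,\qquad
\text{\rm(iii) }|H_{k,j}|\le\ell_0|\theta_{k,j}|\ \ (j\in\mathcal J).
\]
Put $f_k=\eta\sum_{i<k}(\epsilon_0h\tau_i^2-\ip{H_i}{U_i})$, and suppose that $\Delta_0:=\sup_k(|H_k|^2/(2\ell)-f_k)$ is finite. Then there is an $\ell$-smooth $f$ with $f(0)-\inf f\le\Delta_0$ such that $\nabla f(\Sigma\theta_k)=\Sigma H_k$ for all $k$ and all sign changes $\Sigma$ of the coordinates in $\mathcal J$.
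\end{lemma}

\begin{proof}
Consider the triples $(\Sigma\theta_k,\Sigma H_k,f_k)$. Take two of them, $(\theta,H,u)$ and $(\theta',H',u')$, and let $\rho=|\theta-\theta'|$. After a common sign change, $\theta=\theta_k$ and $\theta'=\Sigma\theta_{k'}$. The clock coordinate shows that the numbers $\eta\tau_i\ge0$ between $k$ and $k'$ sum to at most $\rho$. By (i) and (ii),
\[
|\theta_{k'}-\theta_k|\le K\rho,\quad |H_{k'}-H_k|\le\ell_0\rho,\quad
|f_{k'}-f_k-\ip{H_k}{\theta_{k'}-\theta_k}|\le(K+1)\ell_0\rho^2.
\]
The vector $V=\Sigma\theta_{k'}-\theta_{k'}$ therefore has $|V|\le2K\rho$. By (iii), $|\Sigma H_{k'}-H_{k'}|\le\ell_0|V|$ and $|\ip{H_{k'}}{V}|\le\ell_0|V|^2/2$. Altogether,
\[
|H-H'|\le3K\ell_0\rho,\qquad |u'-u-\ip{H}{\theta'-\theta}|\le6K^2\ell_0\rho^2.
\]
Attach to each triple the quadratics $q_\pm(z)=u+\ip{H}{z-\theta}\pm\frac\ell2|z-\theta|^2$. With $\bar\rho=|z-\theta|+|z-\theta'|\ge\rho$, the last display gives
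\[
q_+(z)-q_-'(z)\ge(\ell/4-9K^2\ell_0)\bar\rho^2=0.
\]

Following \citet{azagra}, let $\Psi=\inf q_++\frac\ell2|\cdot|^2$, where the infimum runs over all triples. Let $\widehat\Psi$ be its convex envelope, and put $f=\widehat\Psi-\frac\ell2|\cdot|^2$. Each $q_-+\frac\ell2|\cdot|^2$ is a convex minorant of $\Psi$, and so is $-\Delta_0+\frac\ell2|\cdot|^2$. Hence $f\ge-\Delta_0$ and $q_-\le f\le q_+$ for every triple. In particular, $f$ has the prescribed values and gradients, and $f(0)=0$.

The function $\Psi-\ell|\cdot|^2$ is concave, so $\Psi(z+V)+\Psi(z-V)-2\Psi(z)\le2\ell|V|^2$ for all $z,V$. Translating convex combinations by $\pm V$ shows that $\widehat\Psi$ inherits this bound. Together with convexity of $\widehat\Psi$, it gives $|f(z+V)+f(z-V)-2f(z)|\le\ell|V|^2$. By mollification, $\nabla f$ exists and is $\ell$-Lipschitz.
\end{proof}

We also use the following consequence of Abel summation. If $\chi_j\in[0,1]$ is nondecreasing and $0<\omega\le\pi$, then
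\begin{equation}
\Big|\alpha\sum_{j=0}^k\beta^{k-j}\chi_je^{i\omega j}\Big|\le\frac{\alpha}{\sin(\omega/2)}\le\frac{\pi\alpha}{\omega}.
\label{eq:abel}
\end{equation}

\subsection{Oscillating Gradients}

The next two propositions share a noiseless block $x\in\R^2$, whose first coordinate is the clock. For a scale $\mu>0$, let
\[
H_k^x=\big(\mu,\ A\sin(\omega(k-k_0)_+)\big),\qquad
k_0=\lceil1/\alpha\rceil,\quad \omega=\alpha\sqrt\Gamma,\quad A=\nu\sqrt\Gamma\mu.
\]
If $\alpha\le h$, then $\nu\in(0,\epsilon_0/8]$ is a small absolute constant. If $\alpha>h$, then $\nu=0$; in that case $\Gamma\le2$. Since $\alpha/2\le\omega\le\sqrt2$ and $\alpha T$ is large, the squared sine has average at least $1/4$. In both cases,
\begin{equation}
g^2\gtrsim\Gamma\mu^2.
\label{eq:large}
\end{equation}

Both constructions have $H_k^y=0$ for $k\le k_0$ and no noise for $k<k_0$. So for $k<k_0$, $U_k$ points along the clock and $H_{k+1}=H_k$, which gives (i) and (ii). For $k\ge k_0$, the clock coordinate of $M_k$ is at least $\mu/2$ and that of $E_k$ is nonnegative. Thus
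\begin{equation}
a_k\ge\mu/2,\qquad\tau_k\ge\mu/2,\qquad |H_{k+1}^x-H_k^x|\le A\omega\le\epsilon_0h\mu/4\qquad(k\ge k_0).
\label{eq:clock}
\end{equation}
By \eqref{eq:abel}, $|M_k^x|^2\le2\mu^2$ for all $k$. Summing the identity
\[
2\alpha\ip{H_k^x}{M_k^x}=|M_k^x|^2-\beta^2|M_{k-1}^x|^2+\alpha^2|H_k^x|^2
\]
and using $\alpha|H_k^x|^2\le2\mu^2$, we obtain
\begin{equation}
\sum_{k<t}\ip{H_k^x}{M_k^x}\le3\mu^2t+\mu^2/\alpha.
\label{eq:cost}
\end{equation}

\begin{proposition}[Optimization term]\label{prop:opt}
Even with exact gradients, $W\gtrsim\Gamma\Delta/(\eta T)$.
\end{proposition}

\begin{proof}
Set the $y$-block to zero and $\mathcal J=\emptyset$. Then $U_k=M_k+cE_k$ and $|E_k|\le2(\mu+A)$. Since $c\Gamma\le1$, we have $|U_k|\le11\mu$ and $c\ip{H_k}{E_k}\lesssim\mu^2$. By \eqref{eq:clock}, Lemma~\ref{lem:real} applies to the indices $k<T$. By \eqref{eq:cost},
\[
\Delta_0\lesssim\eta\mu^2(T+1/\alpha+\Gamma/h)\lesssim\eta\mu^2T.
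\]
Take $\mu^2$ to be a small absolute multiple of $\Delta/(\eta T)$ and use \eqref{eq:large}.
\end{proof}

\begin{proposition}[Oscillation sustained by noise]\label{prop:pump}
There is an absolute constant $\Gamma_0\ge2$ with the following property. If $\Gamma\ge\Gamma_0$, $c^2\Gamma\le10^5h$ and $L\Delta\ge h^2s^2/\alpha$, then $W\gtrsim h\Gamma s^2$.
\end{proposition}

\begin{proof}
At each step, noise gives momentum to a fresh coordinate of $y$. That coordinate then climbs a slope which cancels its momentum. The objective value gained pays for \eqref{eq:cost}.

\emph{Construction.} We may assume $s>0$. Since $\Gamma\ge2$, we have $\alpha\le h$ and $\Gamma\le2h/\alpha$. For an amplitude $0<\varsigma\le s/2$, set
\[
w=\Big\lceil\frac{10^4}{\epsilon_0h}\Big\rceil,\qquad \mu=\frac{\varsigma}{256\sqrt w}\asymp\sqrt h\,\varsigma.
\]
Then $\alpha w\lesssim1/\Gamma$. For large $\Gamma_0$ we therefore have $\alpha w\le1/4$, and $\beta^t\ge1/2$ for $t\le2w$. Define
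\[
q_t=\frac{(\min\{t,2w-t\})_+}{w^2},\qquad Q_t=1-\sum_{i\le t}q_i.
\]
The $q_t$ sum to one and are at most $1/w$. Also, $Q_t\ge1/2$ for $t<w$, and $Q_t=0$ for $t\ge2w-1$.

Index the coordinates of $y$ by $\mathcal J=\{k_0,\dots,T-1\}$. For $k\in\mathcal J$, let $\zeta_k$ be $\varsigma$ times the $k$th unit vector of $y$. Prescribe
\[
H_{k,j}=-\varsigma\beta^{k-j}q_{k-j}\qquad(j\in\mathcal J).
\]
By induction, $M_{k,j}=\alpha\varsigma\beta^{k-j}Q_{k-j}$ for $j\le k$, and $M_{k,j}=0$ for $j>k$. Successive values of $\beta^tq_t$ differ by at most $2/w^2$. Hence
\begin{equation}
|H_k^y|\le\frac{\varsigma}{\sqrt w}=256\mu,\qquad
|M_k^y|\le\alpha\varsigma\sqrt{2w},\qquad
|H_{k+1}^y-H_k^y|\le\frac{3\varsigma}{w^{3/2}}\le\frac{\epsilon_0h\mu}4.
\label{eq:y}
\end{equation}
Moreover, $b_k\le2(\mu+A)+4\varsigma$. Using $c\Gamma\le1$ and $c^2\Gamma\le10^5h$, we find $cb_k+|M_k^y|\lesssim\mu/\sqrt\Gamma$, with a constant independent of $\nu$ and $\Gamma_0$. Taking $\Gamma_0$ large and $\nu$ small ensures
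\begin{equation}
cb_k+|M_k^y|\le\mu/200,\qquad (cb_k+|M_k^y|)\,|H_k^x|\le\mu^2.
\label{eq:small}
\end{equation}

\emph{Conditions of Lemma~\ref{lem:real}.} We have $|U_k|\le\sqrt2(a_k+cb_k)\le3\mu$. So \eqref{eq:clock} and \eqref{eq:y} give (i) and (ii).

For (iii) it suffices to treat $t=k-j\ge1$, since otherwise $H_{k,j}=0$. Then
\[
-\frac{\theta_{k,j}}\eta=\sum_{i=j}^{k-1}\Big(a_i\frac{M_{i,j}}{|M_i^y|}+cb_i\frac{E_{i,j}}{|E_i^y|}\Big).
\]
The momentum terms are nonnegative, and each of the first $\min\{t,w\}$ is at least $\mu/(12\sqrt w)$. For the residual terms, $|E_i^y|\ge E_{i,i}=\beta\varsigma\ge\varsigma/2$ and $E_{i,j}\ge-2\varsigma/w$. Each is therefore at least $-\mu/(50w)$, and at most $2\min\{t,w\}$ of them are nonzero. Thus
\[
|\theta_{k,j}|\ge\frac{\eta\mu\min\{t,w\}}{24\sqrt w},\qquad
|H_{k,j}|\le\frac{256\mu\min\{t,w\}}{w^{3/2}}\le\frac{6144}{\eta w}|\theta_{k,j}|\le\ell_0|\theta_{k,j}|.
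\]

\emph{The initial gap.} Always $\ip{H_k^y}{M_k^y}\le0$. Telescoping $Q_{t-1}^2-Q_t^2=2q_tQ_t+q_t^2$ gives $\sum_tq_tQ_t\ge(1-1/w)/2\ge1/4$. So for $k\ge k_0+2w$,
\[
\ip{H_k^y}{\sgn M_k^y}\le-\frac{\varsigma}{16\sqrt{2w}}\le-11\mu.
\]
By the definition of $D$, \eqref{eq:y} and \eqref{eq:small},
\[
\begin{aligned}
\ip{H_k}{U_k}
&\le\ip{H_k^x}{M_k^x}+(|M_k^y|+cb_k)|H_k^x|+cb_k|H_k^y|+a_k\ip{H_k^y}{\sgn M_k^y}\\
&\le\ip{H_k^x}{M_k^x}+\tfrac52\mu^2-\tfrac{11}2\mu^2\,\mathbf 1\{k\ge k_0+2w\}.
\end{aligned}
\]
With \eqref{eq:cost} and $k_0+2w\lesssim1/\alpha$, this gives $\sum_{k<t}\ip{H_k}{U_k}\lesssim\mu^2/\alpha$, uniformly in $t$. Therefore
\[
\Delta_0\lesssim\frac{\eta\mu^2}\alpha+\frac{\Gamma\mu^2}L\lesssim\frac{h^2\varsigma^2}{\alpha L}.
\]
Taking $\varsigma$ to be a small absolute multiple of $s$ makes $\Delta_0\le\Delta$.

\emph{The stochastic run.} Let $f$ be given by Lemma~\ref{lem:real}. Let the oracle add $\varepsilon_k\zeta_k$ at step $k$, with independent uniform signs $\varepsilon_k$. This noise is unbiased and has variance at most $s^2/3$. Let $\Sigma$ multiply each coordinate $j\in\mathcal J$ by $\varepsilon_j$. Since $D$ commutes with $\Sigma$, induction shows that the run visits $\Sigma\theta_k$ and has gradients $\Sigma H_k$. Now \eqref{eq:large} gives $g^2\gtrsim\Gamma\mu^2\asymp h\Gamma s^2$.
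\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:samples}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Proposition~\ref{prop:quad} gives $W\gtrsim(\alpha+c^2)s^2$, and Proposition~\ref{prop:opt} gives the first term of $\mathcal E$. If $c\ge108\sqrt\alpha$, Proposition~\ref{prop:quad} also gives $W\gtrsim c^2\Gamma^2s^2$. Otherwise $c^2\Gamma^2\lesssim\alpha\Gamma^2\le(\alpha+h)\Gamma$. So it remains to prove $W\gtrsim(\alpha+h)\Gamma s^2$.

If $\Gamma\le\Gamma_0$, then either $\alpha+h\le\Gamma_0\alpha$ or $c\ge1/\Gamma_0$. In both cases $(\alpha+h)\Gamma\lesssim\alpha+c^2$, which suffices.

If $\Gamma>\Gamma_0$, then $\alpha\Gamma\le\alpha+h\le2h$. When $c^2\Gamma\le10^5h$, apply Proposition~\ref{prop:pump}. When $c^2\Gamma>10^5h$, we have $c\ge108\sqrt\alpha$, so $W\gtrsim c^2\Gamma^2s^2\ge h\Gamma s^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
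Here $\kappa_c\asymp1$. By Theorem~\ref{thm:main}(a), it suffices to take
\[
T\asymp\frac{\Gamma L\Delta}{h\epsilon^2},\qquad
B\asymp\big[(\alpha+h)\Gamma+c^2\Gamma^2\big]\frac{r\sigma^2}{\epsilon^2}.
\]
Conversely, suppose $W\le\epsilon^2$. The first iterate on a quadratic with gap $\Delta$ gives $W\gtrsim L\Delta/T$, so the condition on $T$ in Theorem~\ref{thm:main}(b) holds for small $\epsilon$. The quantity $W$ is nondecreasing in $s$. If $s^2>\alpha L\Delta/h^2$, applying the theorem at equality would bound $W$ below independently of $\epsilon$. So for small $\epsilon$ the condition on $\Delta$ holds too, and both displayed orders are necessary.

If $\Gamma=1/c$, then $\Phi\ge c^{-2}$. If $\Gamma=1+h/\alpha$, then $\Phi\ge1+c^2/\alpha$. The choices $h=\kappa_c$ and $h=\alpha\kappa_c$ give $\Phi\lesssim c^{-2}$ and $\Phi\lesssim1+c^2/\alpha$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}(b)}\label{sec:four}

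Take $x\in\R$ and $y\in\R\times\mathbb C$, with no noise and $\mathcal J=\emptyset$. The real coordinate of $y$ is the clock. Put
\[
\delta=\varrho/10,\qquad A=2/c,\qquad \omega=\pi\alpha/\delta^2.
\]
For large $C$ we have $\alpha\le\delta^2$, so $\omega\le\pi$ and $\beta>0$. Choose $k_0$ with $\beta^{k_0}\le1/(2c)$, and prescribe for all $k\ge0$
\[
H_k^x=2-\chi_k,\qquad H_k^y=(\delta,\ A\chi_ke^{i\omega k}),\qquad
\chi_k=\min\{1,\ \alpha(k-k_0)_+/c\}.
\]
For $k<k_0$ we have $H_{k+1}=H_k$ and $|U_k|=\sqrt2\tau_k$, so (i) and (ii) hold.

Now let $k\ge k_0$. By induction, $1<M_k^x\le2$. The clock coordinate of $M_k$ lies in $[\delta/2,\delta]$. By \eqref{eq:abel}, its complex coordinate has modulus at most $A\delta^2$. Hence $1\le a_k\le3$, and $\sgn M_k^y$ has clock coordinate at least $1/2$ and complex coordinate of modulus at most $2\delta$.

By \eqref{eq:lag}, $|E_k^x|\le2/c$. The clock coordinate of $E_k$ lies in $[0,1/c]$, and its complex coordinate has modulus at most $4/c$. So $cb_k\le7$, $\tau_k\ge1/2$ and $|U_k|\le10\sqrt2$, which proves (i). For large $C$, condition (ii) follows from
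\[
|H_{k+1}-H_k|\le\frac{2\alpha}c+A\omega\le\frac{9\alpha}{c\delta^2}\le\frac{\epsilon_0h}2.
\]

For all large $k$ we have $\chi_k=1$, and $M_k^x$ decreases strictly to $1$. Then $\sgn E_k^x=-1$ and $a_k\le1+2\delta$. The complex coordinate of $E_k$ gives $cb_k\ge2(1-\delta)$. Since $1-A-\delta>0$,
\[
\ip{H_k}{U_k}\le a_k(1+3\delta)-cb_k(1-A-\delta)\le\frac4c-1+10\delta.
\]
If $C\ge4/\epsilon_0$, the values in Lemma~\ref{lem:real} therefore satisfy, for all large $k$,
\[
f_{k+1}-f_k\ge\eta\Big(\frac{\epsilon_0h}4+1-\frac4c-\varrho\Big)\ge0.
\]
The gradients are bounded, so $\Delta_0<\infty$. The lemma yields an $\ell$-smooth objective, bounded below, along which $|H_k|\ge1$ for every $k$. Replacing $f$ by $u^2f(\cdot/u)$ with small $u>0$ scales the run by $u$ and makes the initial gap at most $\Delta$. The lift of Section~\ref{sec:lift} needs at most $4N\le2r$ columns. \qed

\end{document}
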